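# Exact Feasibility Conditions for Cooperative $\mathcal H_\infty$ Filter Design on Balanced Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the coupled linear matrix inequalities (LMIs) used by Wu, Li, Ugrinovskii and Allgöwer for cooperative $\mathcal H_\infty$ filter design have a solution. On a connected balanced graph, and for all values of the tuning parameters, the answer is a Hautus-type test with one network condition per eigenvalue of the plant. It follows that the LMIs can be made feasible for all jointly detectable plants only on directed cycles, and that exactly ten undirected graphs allow this for all jointly observable plants. Changing one weight per node removes the loss. For controllable plants with uncorrelated process and measurement disturbances, the reweighted LMIs also attain the best asymptotic consensus level that any choice of these weights can certify, which we compute.

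## I. Introduction

For a single estimator, the question of existence is settled before any gain is computed. A convergent observer exists precisely when the plant is detectable, and the Hautus test checks this one eigenvalue at a time.

In a distributed setup, each estimator may miss some modes and must recover them from its neighbors. Ugrinovskii [1] gave LMI conditions for such a network which guarantee an $\mathcal H_\infty$ bound on the disagreement between the estimates. Each LMI involves only one node and its neighbors. Wu, Li, Ugrinovskii and Allgöwer [2] used this structure to solve the LMIs, together with a bound on the coupling gains, by the method of multipliers. They proved that the feasible set is bounded, and they assumed that it is nonempty.

However, it has not been known when this assumption holds. The feasibility of such design conditions was described as essentially open in [3], where, as in [4], a necessary detectability property was characterized. It is now known that joint detectability and strong connectivity suffice for distributed observers to exist, see [5]–[7]. In particular, [7] constructs $\mathcal H_2$ and $\mathcal H_\infty$ filters by a centralized procedure, whose coupling gain depends on the detectability decompositions of all nodes. For certain discrete-time observers in Jordan coordinates, exact conditions in terms of principal submatrices of the Laplacian appear in [8]. None of these results decides whether the LMIs of [1], [2] are feasible.

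In this paper, we ask *on which graphs these LMIs find a filter whenever the sensors jointly carry enough information*. To our knowledge, this question has not been considered. For connected balanced graphs, the class treated in [2], we obtain the following results.

1. Feasibility is characterized exactly, for every plant and every choice of the tuning parameters and the gain bound (Theorem 1).
2. The LMIs of [2] cover all jointly detectable plants only on directed cycles. They cover all jointly observable plants on exactly ten undirected graphs (Theorem 2).
3. After one weight per node is changed, they cover all jointly detectable plants. The admissible parameters are explicit and independent of the output matrices (Theorem 3).
4. For controllable plants with uncorrelated disturbances, the bound on the performance parameter in [2, Theorem 1] is replaced by a sharp asymptotic law (Theorem 4).

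Adjustable weights already occur in related LMIs [9]. Our contribution is to identify a lossless choice and prove that it is lossless. The proofs use shorted operators [10], a Collatz–Wielandt argument from nonlinear Perron–Frobenius theory [11], and the derivation of eigenvector tests from semidefinite duality, known for a single system [12]. The construction in Theorem 4 uses the idea that strong coupling averages local Riccati equations [13], see also [14].

Section II introduces the LMIs, and Section III proves the feasibility test. Section IV derives its consequences. Examples are given in Section V, followed by conclusions in Section VI.

## II. Preliminaries and Background

### A. Notation

The conjugate transpose is denoted by $^*$, and $\|\cdot\|$ is the Euclidean or the induced norm. For signals, $\|\cdot\|_2$ is the $\mathcal L_2$ norm. We write "$\Phi<0$ on $\mathcal W$" if $v^*\Phi v<0$ for all nonzero $v\in\mathcal W$. We use Finsler's lemma: if $R\ge0$ and $\Phi<0$ on $\ker R$, then $\Phi-tR<0$ for all large $t$.

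### B. Communication graphs

The graph has nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and no self-loops. Node $k$ receives information from the set $\mathcal N_k$, and $p_k=|\mathcal N_k|$. An undirected edge counts as two opposite edges. The following assumption from [2] holds throughout.

**Assumption 1.** The graph is connected, and the out-degree of each node $k$ equals $p_k$.

Such a graph is strongly connected. Its adjacency matrix $M$ has $M_{kj}=1$ for $j\in\mathcal N_k$ and $M_{kj}=0$ otherwise. For $\mu\in[0,\infty)^N$ and $\mathcal I\subseteq\mathcal V$, let $r(\mu,\mathcal I)$ be the spectral radius of the principal submatrix of $\operatorname{diag}(\mu)M$ indexed by $\mathcal I$, with $r(\mu,\emptyset)=0$. Set
$$r_*(\mu)=\max_i r(\mu,\mathcal V\setminus\{i\}).$$
By the Perron–Frobenius theorem, $r(\mu,\mathcal I)\ge1$ if and only if some nonzero vector $u\ge0$ supported in $\mathcal I$ satisfies
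$$u_k\le\mu_k\sum_{j\in\mathcal N_k}u_j\quad\text{for all }k.\tag{1}$$

### C. Distributed $\mathcal H_\infty$ estimation and weighted LMI conditions

The plant, with state $x\in\mathbb R^n$, and the estimators are
$$\dot x=Ax+B\xi,\qquad y_k=C_kx+D_k\xi+\overline D_k\eta_k,$$
$$\dot{\hat x}_k=A\hat x_k+L_k(y_k-C_k\hat x_k)+K_k\sum_{j\in\mathcal N_k}(\hat x_j-\hat x_k),\qquad\hat x_k(0)=0,$$
where $E_k=D_kD_k^\top+\overline D_k\overline D_k^\top>0$. For an eigenvalue $\lambda$ of $A$, let
$$\mathcal O_k(\lambda)=\ker(A-\lambda I)\cap\ker C_k\subseteq\mathbb C^n .$$
The plant is *jointly observable* if $\bigcap_k\mathcal O_k(\lambda)=\{0\}$ for all $\lambda$. It is *jointly detectable* if this holds whenever $\operatorname{Re}\lambda\ge0$.

Fix positive parameters $\alpha_k,\rho$ and positive weights $s_k$, and define
$$\theta_k=\frac{2\alpha_k}{p_k+s_k},\qquad R_k=C_k^\top E_k^{-1}C_k,\qquad\widetilde A_k=A+\alpha_kI-BD_k^\top E_k^{-1}C_k,$$
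$$\widetilde B_k=\big[\,B(I-D_k^\top E_k^{-1}D_k)\quad -BD_k^\top E_k^{-1}\overline D_k\,\big].$$
For tuples $X=(X_k)$ and $G=(G_k)$, and with $\mathcal N_k=\{j_1,\dots,j_{p_k}\}$, let
$$\Xi_k(X,G)=\begin{bmatrix}s_k\theta_kX_k&-G_k&\cdots&-G_k\\-G_k^*&\theta_{j_1}X_{j_1}&&0\\\vdots&&\ddots&\\-G_k^*&0&&\theta_{j_{p_k}}X_{j_{p_k}}\end{bmatrix},\qquad\Omega_k(X,G)=\begin{bmatrix}\rho X_k&G_k^*\\G_k&X_k\end{bmatrix}.$$
The design variables are $\beta>0$ and real matrices $X_k>0$ and $F_k$. With the abbreviation $G_k=F_k-\beta I$, the design LMIs are, for all $k$,
$$\begin{bmatrix}X_k\widetilde A_k+\widetilde A_k^\top X_k-R_k-p_k(G_k+G_k^\top)&X_k\widetilde B_k\\\widetilde B_k^\top X_k&-I\end{bmatrix}<0,\tag{2}$$
$$\Xi_k(X,G)>0,\tag{3}$$
$$\Omega_k(X,F)>0.\tag{4}$$
For $s_k=1$, these are exactly the LMIs of [2]. The term $2\beta p_kI$ appearing there has been absorbed into $G_k$. By a Schur complement, (3) is equivalent to
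$$G_kS_kG_k^*<s_k\theta_kX_k,\qquad S_k=\sum_{j\in\mathcal N_k}(\theta_jX_j)^{-1}.\tag{5}$$

The guarantee of [1], [2] holds for all weights. We include the dissipation argument of [1] for completeness.

**Proposition 1.** Let (2), (3) hold, and set $K_k=X_k^{-1}F_k$, $L_k=(X_k^{-1}C_k^\top+BD_k^\top)E_k^{-1}$ and $P=\frac1N\sum_kX_k$. Then the errors $e_k=x-\hat x_k$ have exponentially stable dynamics, and the disagreement $\Psi=\frac1N\sum_k\sum_{j\in\mathcal N_k}\|\hat x_j-\hat x_k\|^2$ satisfies
$$\beta\int_0^\infty\Psi\,dt\le x(0)^\top Px(0)+\|\xi\|_2^2+\frac1N\sum_k\|\eta_k\|_2^2 .$$

*Proof.* Let $V_k=e_k^\top X_ke_k$ and $z_k=\sum_{j\in\mathcal N_k}e_j$. Completing the square in the disturbances and using (2) gives, for some $\epsilon>0$,
$$\dot V_k+2\beta\big(p_k\|e_k\|^2-e_k^\top z_k\big)+\epsilon\|e_k\|^2\le-2\alpha_kV_k+2e_k^\top G_kz_k+\|\xi\|^2+\|\eta_k\|^2 .$$
By (3), $2e_k^\top G_kz_k\le s_k\theta_kV_k+\sum_{j\in\mathcal N_k}\theta_jV_j$. Summed over $k$, these upper bounds equal $\sum_k2\alpha_kV_k$, while the terms containing $\beta$ on the left equal $\beta N\Psi$. Both claims follow. ∎

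**Remark 1.** Condition (4) says that $K_k$ has operator norm less than $\sqrt\rho$ in the norm defined by $X_k$. Conditions (2), (3) involve $F_k$ and $\beta$ only through $G_k$. Hence, if they are feasible at all, every $\beta$ is feasible for sufficiently large $\rho$.

## III. A Hautus Test for the Design Conditions

**Problem 1.** Decide, from the graph and the subspaces $\mathcal O_k(\lambda)$, whether (2)–(4) are feasible. Determine the graphs and weights for which suitable $\alpha_k,\rho$ exist for every jointly observable, or every jointly detectable, plant.

For an eigenvalue $\lambda$, let $a_k=\max\{0,\alpha_k+\operatorname{Re}\lambda\}$ and
$$m_k=\frac{(p_k+s_k)^2}{4s_kp_k^2},\qquad\mu_k(\lambda)=m_k\frac{a_k^2}{\alpha_k^2}=\frac{a_k^2}{s_kp_k^2\theta_k^2}.\tag{6}$$
Note that $m_k\ge1/p_k$, with equality only for $s_k=p_k$.

An *obstruction at $\lambda$* is a tuple of Hermitian matrices $U_k\ge0$, not all zero, such that
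$$\operatorname{im}U_k\subseteq\mathcal O_k(\lambda),\qquad U_k\le\mu_k(\lambda)\sum_{j\in\mathcal N_k}U_j\qquad\text{for all }k.\tag{7}$$

We fix $\lambda$ for the moment and omit it from the notation. Let the columns of $J_k$ be a basis of $\mathcal O_k$. For $S>0$, the shorted operator [10] is
$$[S]_k=J_k(J_k^*S^{-1}J_k)^{-1}J_k^*,$$
with $[S]_k=0$ if $\mathcal O_k=\{0\}$. It is continuous and monotone in $S$, and $0\le[S]_k\le S$. Moreover, $[S]_kS^{-1}$ is a projection onto $\mathcal O_k$.

> **Algorithm 1: Test iteration at node $k$**
>
> 1. Start from $Y_k(0)=I$.
> 2. Receive $Y_j(t)$ from the nodes $j\in\mathcal N_k$.
> 3. Set $Y_k(t+1)=I+\mu_k\big[\sum_{j\in\mathcal N_k}Y_j(t)\big]_k$ and return to step 2.

Three lemmas lead from this iteration to the design LMIs.

**Lemma 1.** The following statements are equivalent.

(a) There is no obstruction at $\lambda$.

(b) The iterates of Algorithm 1 are bounded.

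(c) There are $Y_k>0$ such that, with $S_k=\sum_{j\in\mathcal N_k}Y_j$,
$$Y_k>\mu_k[S_k]_k\quad\text{for all }k.\tag{8}$$

Furthermore, for $Y_k>0$, (8) is equivalent to
$$\mu_kY_k^{-1}-S_k^{-1}<0\ \text{ on }\mathcal O_k\quad\text{for all }k.\tag{9}$$

*Proof.* Conditions (8) and (9) are the two Schur complement tests for
$$\begin{bmatrix}Y_k&\sqrt{\mu_k}J_k\\\sqrt{\mu_k}J_k^*&J_k^*S_k^{-1}J_k\end{bmatrix}>0 .$$

(a)⇒(b). The iterates are nondecreasing by monotonicity. Thus
$$0\le Y_k(t)-I\le Y_k(t+1)-I\le\mu_k\sum_{j\in\mathcal N_k}Y_j(t),$$
and $\operatorname{im}(Y_k(t)-I)\subseteq\mathcal O_k$. If the iterates are unbounded, divide by $\sum_k\operatorname{tr}Y_k(t)\to\infty$ and pass to a convergent subsequence. The limit has total trace one and satisfies (7).

(b)⇒(c). The iterates converge, and their limits satisfy $Y_k=I+\mu_k[S_k]_k$.

(c)⇒(a). Suppose that $U$ is an obstruction. Let $t>0$ be the least number with $U_j\le tY_j$ for all $j$. Then $U_ky=tY_ky$ for some $k$ and some $y\ne0$, so $v=Y_ky$ is a nonzero vector in $\mathcal O_k$. By (7), $U_k\le t\mu_kS_k$, which implies $U_kS_k^{-1}U_k\le t\mu_kU_k$. Evaluation at $y$ gives $v^*S_k^{-1}v\le\mu_kv^*Y_k^{-1}v$, contrary to (9). ∎

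For complex matrices $X_k=X_k^*$ and $G_k$, define
$$\Phi_k(X,G)=X_kA+A^*X_k+2\alpha_kX_k-p_k(G_k+G_k^*).$$
Given subspaces $\mathcal W_k\subseteq\mathbb C^n$, consider the homogeneous system
$$\Phi_k(X,G)<0\text{ on }\mathcal W_k,\qquad\Xi_k(X,G)>0,\qquad\Omega_k(X,G)>0\qquad\text{for all }k.\tag{10}$$

**Lemma 2.** Suppose there is no obstruction at $\lambda$, and $a_k<p_k\sqrt\rho$ whenever $\mathcal O_k\ne\{0\}$. Then (10) is solvable for $\mathcal W_k=\mathcal O_k$.

*Proof.* Take $Y_k,S_k$ from Lemma 1(c), and set $X_k=(\theta_kY_k)^{-1}$. If $\mathcal O_k=\{0\}$, set $\kappa_k=0$. Otherwise, by (6) and (8), we can choose $\kappa_k$ with
$$a_k/p_k<\kappa_k<\sqrt\rho,\qquad\kappa_k^2[S_k]_k<s_k\theta_k^2Y_k .$$
Let $G_k=\kappa_kX_k[S_k]_kS_k^{-1}$. For nonzero $v\in\mathcal O_k$ we have $G_kv=\kappa_kX_kv$, and hence
$$v^*\Phi_kv=2(\alpha_k+\operatorname{Re}\lambda-p_k\kappa_k)\,v^*X_kv<0 .$$
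Also, $G_kS_kG_k^*=\kappa_k^2X_k[S_k]_kX_k<s_k\theta_kX_k$, so $\Xi_k>0$ by (5).

At $(u,v)\in\mathcal O_k\times\mathcal O_k$, the quadratic form of $\Omega_k$ is
$$\rho\,u^*X_ku+2\kappa_k\operatorname{Re}(v^*X_ku)+v^*X_kv .$$
This form is positive definite because $\kappa_k^2<\rho$. Now keep $G_k$ fixed and replace $X_k$ by $X_k+\tau\Pi_k$, where $\Pi_k$ is the orthogonal projection onto $\mathcal O_k^\perp$. The form $\Phi_k$ is unchanged on $\mathcal O_k$, and $\Xi_k$ does not decrease. By Finsler's lemma, $\Omega_k>0$ for large $\tau$. ∎

The next lemma combines the eigenvalues. It does not require $A$ to be diagonalizable.

**Lemma 3.** Suppose that for each eigenvalue $\lambda$, (10) is solvable with $\mathcal W_k=\mathcal O_k(\lambda)$. Then (10) is solvable with $\mathcal W_k=\ker C_k$.

*Proof.* Suppose not. The three expressions in (10) are real-linear in $(X,G)$, and we can separate their joint range from the open cone that (10) describes. This gives positive semidefinite matrices $Z_k,\Lambda_k,\Theta_k$, not all zero, such that $C_kZ_k=0$ and
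$$\sum_k\operatorname{tr}(Z_k\Phi_k)=\sum_k\big(\operatorname{tr}(\Lambda_k\Xi_k)+\operatorname{tr}(\Theta_k\Omega_k)\big)\quad\text{for all }(X,G).\tag{11}$$
Comparing the coefficients of $X_k$ yields
$$AZ_k+Z_kA^*+2\alpha_kZ_k=\Delta_k\ge0.\tag{12}$$
Here $\Delta_k$ is a combination, with positive coefficients, of diagonal blocks of the $\Lambda_j$ and $\Theta_j$. Every diagonal block occurs in some $\Delta_k$. Therefore the $Z_k$ cannot all vanish.

We claim that $C_kA^iZ_k=0$ for all $i\ge0$. Assume this for some $i$. Put $Z=A^iZ_k(A^i)^*$ and $\Delta=A^i\Delta_k(A^i)^*$, so that $C_kZ=0$ and $AZ+ZA^*+2\alpha_kZ=\Delta\ge0$. Then $C_k\Delta C_k^*=0$, hence $C_k\Delta=0$, and hence $C_kAZ=0$. Thus $C_kAZA^*C_k^*=0$, which gives $C_kA^{i+1}Z_k=0$.

Let $f$ be a monic polynomial of least degree with $f(A)Z_k=0$ for all $k$. It is not constant, so $f(z)=(z-\lambda)f_1(z)$ for some $\lambda$. Set $T=f_1(A)$. The matrices $Z_k'=TZ_kT^*$ are not all zero, and they satisfy $(A-\lambda I)Z_k'=0$ and $C_kZ_k'=0$. In particular, $\lambda$ is an eigenvalue and $\operatorname{im}Z_k'\subseteq\mathcal O_k(\lambda)$.

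Substitute $(T^*X_kT,\,T^*G_kT)$ into (11). Since $T$ commutes with $A$, (11) also holds with the multipliers
$$Z_k',\qquad(I\otimes T)\Lambda_k(I\otimes T)^*,\qquad(I\otimes T)\Theta_k(I\otimes T)^*.$$
At a solution of (10) for $\mathcal W_k=\mathcal O_k(\lambda)$, the left side of this identity is negative and the right side is nonnegative. This is a contradiction. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\alpha_k,s_k,\rho>0$ be given. The LMIs (2)–(4) are feasible if and only if, for every eigenvalue $\lambda$ of $A$,

(i) $\alpha_k+\operatorname{Re}\lambda<p_k\sqrt\rho$ at every node with $\mathcal O_k(\lambda)\ne\{0\}$, and

(ii) there is no obstruction at $\lambda$.

*Proof.* Suppose that (2)–(4) hold, and let $0\ne v\in\mathcal O_k(\lambda)$. The upper left block of (2), together with $\beta>0$ and (4), gives
$$(\alpha_k+\operatorname{Re}\lambda)\,v^*X_kv<p_k\operatorname{Re}(v^*G_kv)\le p_k|v^*F_kv|<p_k\sqrt\rho\;v^*X_kv .$$
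This proves (i). If $a_k>0$, the first of these inequalities, the Cauchy–Schwarz inequality and (5) give
$$\frac{a_k^2}{p_k^2}(v^*X_kv)^2<|v^*G_kv|^2\le(v^*G_kS_kG_k^*v)(v^*S_k^{-1}v)<s_k\theta_k(v^*X_kv)(v^*S_k^{-1}v).$$
By (6), this is (9) for $Y_k=(\theta_kX_k)^{-1}$. If $a_k=0$, then (9) holds trivially at node $k$. Lemma 1 now gives (ii).

Conversely, let (i) and (ii) hold. Lemmas 2 and 3 give a solution of (10) with $\mathcal W_k=\ker C_k$. Since the data are real, averaging it with its complex conjugate gives a real solution $(X,G)$. The form
$$\widetilde\Phi_k=X_k\widetilde A_k+\widetilde A_k^\top X_k-p_k(G_k+G_k^\top)$$
agrees with $\Phi_k$ on $\ker C_k=\ker R_k$. By Finsler's lemma, for small $\epsilon>0$,
$$\widetilde\Phi_k-\epsilon^{-1}R_k+\epsilon X_k\widetilde B_k\widetilde B_k^\top X_k<0 .$$
Thus $\epsilon X_k$ and $F_k=\epsilon G_k$ satisfy (2)–(4) with $\beta=0$. The inequalities are strict, so they persist for small $\beta>0$. ∎

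**Remark 2.** Feasibility does not depend on $B$, $D_k$ or $\overline D_k$, and the controllability assumption of [2] is not needed. By Lemma 1, condition (ii) is equivalent to the convergence of Algorithm 1, which sends messages only along the directed edges of the graph.

## IV. Lossless Graphs and Weights

We first relate obstructions to scalar spectral radii.

**Lemma 4.** Let $\lambda$ be an eigenvalue of $A$.

(a) Let $v$ be an eigenvector for $\lambda$, and let $\mathcal I=\{k:C_kv=0\}$. If $r(\mu(\lambda),\mathcal I)\ge1$, there is an obstruction at $\lambda$. The converse holds if $\lambda$ has geometric multiplicity one.

(b) If $\bigcap_k\mathcal O_k(\lambda)=\{0\}$ and $r_*(\mu(\lambda))<1$, there is no obstruction at $\lambda$.

*Proof.* (a) The matrices $U_k=u_kvv^*$, with $u\ge0$ and $u\ne0$, form an obstruction exactly when $u$ is supported in $\mathcal I$ and satisfies (1). If the eigenspace is a line, every obstruction has this form.

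(b) Let $U$ be an obstruction. The images of the $U_k$ cannot all coincide, since their intersection is zero. Hence there are nodes $i,j$ and a vector $\ell$ with $U_i\ell=0\ne U_j\ell$. The numbers $u_k=\ell^*U_k\ell$ satisfy (1), with $u_i=0<u_j$. Thus $r(\mu(\lambda),\mathcal V\setminus\{i\})\ge1$, a contradiction. ∎

Call a plant *designable* on a given graph, with given weights, if (2)–(4) are feasible for some $\alpha_1,\dots,\alpha_N,\rho>0$. We begin with the weights of [1], [2].

**Theorem 2.** Let Assumption 1 hold and let $s_k=1$, so that $m_k=(p_k+1)^2/(4p_k^2)$.

(a) Let $v$ be an eigenvector of $A$ with $\operatorname{Re}\lambda\ge0$, and let $\mathcal I=\{k:C_kv=0\}$. If $r(m,\mathcal I)\ge1$, the plant is not designable. This applies whenever the subgraph induced by $\mathcal I$ has adjacency spectral radius at least $4$.

(b) All jointly observable plants are designable if and only if $r_*(m)<1$.

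(c) Up to isomorphism, exactly ten undirected graphs satisfy $r_*(m)<1$:

- the paths on 2, 3 and 4 nodes;
- the rings on 3, 4, 5 and 6 nodes;
- the star with three leaves;
- the complete graph on four nodes, and that graph with one edge removed.

(d) All jointly detectable plants are designable if and only if the graph is a directed cycle.

*Proof.* (a) We have $\mu_k(\lambda)\ge m_k>1/4$ for every $\alpha_k$. Apply Lemma 4(a) and Theorem 1.

(b) As all $\alpha_k\to\infty$, we have $\mu(\lambda)\to m$. If $r_*(m)<1$, Lemma 4(b) therefore gives (ii) for large $\alpha_k$, and a large $\rho$ gives (i). If instead $r(m,\mathcal V\setminus\{i\})\ge1$ for some $i$, apply (a) to a scalar integrator measured only at node $i$.

(c) Put $c(d)=4d^2/(d+1)^2$, so that $c(1)=1$, $c(2)=16/9$ and $c(3)=9/4$. Since $M$ is symmetric, $r_*(m)<1$ means that $\operatorname{diag}(c(p_k))-M$ is positive definite after the deletion of any one node $i$. Testing with the all-ones vector gives the necessary condition
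$$\sum_{k\ne i}g(p_k)<p_i,\qquad g(d)=d-c(d)=\frac{d(d-1)^2}{(d+1)^2}.\tag{13}$$
The function $g$ is increasing, with values $0,\ 2/9,\ 3/4,\ 36/25$ at $d=1,2,3,4$. Let node $i$ have the minimum degree $d$. Since $N-1\ge d$, (13) gives $g(d)<1$, so $d\le3$.

- If $d=3$, then $\frac34(N-1)<3$. The graph is complete on four nodes.
- If $d=2$, a node of degree at least four would force $N\ge5$ and a sum of at least $\frac{36}{25}+\frac69>2$. So all degrees are two or three. The number of nodes of degree three is even, and by (13) it is zero or two. In the first case the graph is a ring. In the second, $\frac32+\frac69>2$ gives $N\le5$. The graph is then the complete graph on four nodes minus an edge, the house (a five-ring with one chord), or the complete bipartite graph with parts of sizes two and three.
- If $d=1$, all degrees are at most three, and at most one equals three. If none does, the graph is a path. Otherwise at most one node has degree two, and the graph is the three-leaf star, possibly with one edge subdivided.

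It remains to test these candidates.

- *Rings.* A deletion leaves a path with spectral radius $2\cos(\pi/N)$. This is below $16/9$ exactly when $N\le6$.
- *Paths.* Elimination from a leaf through nodes of degree two gives the pivots $1,\ \frac79,\ \frac{31}{63}$ and $\frac{16}9-\frac{63}{31}<0$. Hence exactly the paths with $N\le4$ pass.
- *Star.* Deleting a leaf gives the last pivot $\frac94-2>0$, and deleting the center leaves the identity. The star passes.
- *Subdivided star.* Deleting the far leaf gives the pivots $1,\ 1,\ \frac14,\ \frac{16}9-4$. It fails.
- *Complete graph on four nodes.* It passes because $2<\frac94$.
- *The same graph minus an edge.* Deleting a node of degree two gives the last pivot $\frac{16}9-\frac85>0$. Deleting a node of degree three gives $\frac94-\frac98>0$. It passes.
- *House and bipartite graph.* Delete a node of degree two so that a four-ring remains. Assign $x$ to the nodes of degree three and $y$ to the others. The quadratic forms are $2(\frac54x^2-2xy+\frac79y^2)$ and $2(\frac32x-\frac43y)^2$, respectively. Neither is positive definite, so both graphs fail.

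(d) On a directed cycle $s_k=1=p_k$, and sufficiency is a special case of Theorem 3 below, whose proof does not use the present theorem. Suppose now that the graph is not a directed cycle.

First, every node lies on a directed cycle that misses some node. Otherwise all cycles through some node are Hamiltonian. Label the nodes $1,\dots,N$ along one of these cycles, starting at that node. An edge from $i$ to $j>i+1$ would give a shorter cycle through node $1$. So all edges outside the cycle decrease the label. These edges form a balanced acyclic graph, which must be empty. The graph would then be a directed cycle, contrary to our assumption.

Now take $A=\operatorname{diag}(I_N,-\epsilon)$ with $0<\epsilon<2^{-N}$, and let node $i$ measure the $i$-th coordinate. This plant is jointly detectable. Suppose that (2)–(4) are feasible. Theorem 1 and Lemma 4(a), applied to the first $N$ coordinate vectors, give $r_*(\mu(1))<1$. Hence the product of the $\mu_j(1)$ along any cycle that misses a node is less than one. Since $\mu_j(1)>1/4$ and $\mu_k(1)>1/(4\alpha_k^2)$, we obtain $\alpha_k>2^{-N}$ for every $k$. Therefore
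$$r(\mu(-\epsilon),\mathcal V)\ge(1-2^N\epsilon)^2\,r(m,\mathcal V).$$
The matrix $\operatorname{diag}(m)M$ is irreducible. Its row sums $m_kp_k$ are at least one, and one of them is larger because some $p_k\ge2$. Thus $r(m,\mathcal V)>1$. For small $\epsilon$, depending only on the graph, Lemma 4(a) gives an obstruction at $-\epsilon$. This contradicts Theorem 1. ∎

The loss in Theorem 2 comes from the inequality $m_k>1/p_k$ at nodes of degree at least two. By (6), it disappears for $s_k=p_k$.

**Theorem 3.** Let Assumption 1 hold and let $s_k=p_k$. A plant is designable if and only if it is jointly detectable. More precisely, let $r_0=r_*(1/p_1,\dots,1/p_N)$, and let $\sigma\ge0$ be an upper bound for the real parts of the eigenvalues of $A$. Then $r_0<1$, and for a jointly detectable plant, (2)–(4) are feasible whenever
$$\alpha_k>\frac{\sigma\sqrt{r_0}}{1-\sqrt{r_0}},\qquad\sqrt\rho>\frac{\alpha_k+\sigma}{p_k}\qquad\text{for all }k.\tag{14}$$
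For a common value $\alpha_k=\alpha$, the first bound cannot be lowered uniformly over these plants.

*Proof.* If $0\ne v\in\bigcap_k\mathcal O_k(\lambda)$ with $\operatorname{Re}\lambda\ge0$, then $U_k=vv^*$ is an obstruction, since $\mu_k(\lambda)\ge1/p_k$. So joint detectability is necessary.

The matrix $\operatorname{diag}(1/p_k)M$ is stochastic and irreducible. Its proper principal submatrices have spectral radius less than one, so $r_0<1$.

Let the plant be jointly detectable and let (14) hold. The second inequality gives condition (i). If $\operatorname{Re}\lambda<0$, then $p_k\mu_k(\lambda)<1$ for all $k$. Taking traces in (7) at a node with maximal $\operatorname{tr}U_k$ rules out an obstruction. If $\operatorname{Re}\lambda\ge0$, then
$$r_*(\mu(\lambda))\le r_0\max_k(1+\sigma/\alpha_k)^2<1,$$
and Lemma 4(b) rules out an obstruction. Theorem 1 gives feasibility.

Finally, let the scalar plant $A=\sigma$ be measured only at a node whose deletion attains $r_0$. By Lemma 4(a), feasibility requires $(1+\sigma/\alpha)^2r_0<1$, which is the first bound in (14). ∎

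**Remark 3.** The reweighting changes only scalar coefficients in (3). The variables, the sizes of the LMIs and the separation into local problems used in [2] stay the same. Unlike the coupling gain in [7], the parameters in (14) do not depend on the matrices $C_k$.

We now turn to the optimal value of $\beta$, for which we need a further assumption.

**Assumption 2.** The plant is jointly detectable, $(A,B)$ is controllable, and $BD_k^\top=0$ for all $k$.

Let $\bar R=\frac1N\sum_kR_k$. Under Assumption 2, the Kalman–Bucy equation
$$A\Sigma+\Sigma A^\top+BB^\top-\Sigma\bar R\Sigma=0\tag{15}$$
has a stabilizing solution $\Sigma>0$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) For all $s_k,\alpha_k,\rho>0$, every solution of (2)–(4) satisfies
$$\beta<\frac{\sqrt\rho}{\|\Sigma\|}+b_0,\qquad b_0=N\|A\|\|\Sigma^{-1}\|+\tfrac12\max_k\|R_k\| .$$

(b) There is a constant $b_1$, depending only on the plant and the graph, such that for $s_k=p_k$, $\alpha_k=p_k\rho^{1/4}$ and all large $\rho$, (2)–(4) are feasible with
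$$\beta=\frac{\sqrt\rho}{\|\Sigma\|}-b_1\rho^{1/4}.$$

*Proof.* Let $\operatorname{Ric}_k(W)=WA+A^\top W+WBB^\top W-R_k$, and define $\overline{\operatorname{Ric}}$ in the same way with $\bar R$. These maps are matrix convex. Condition (2) is equivalent to
$$\operatorname{Ric}_k(X_k)+2\alpha_kX_k<p_k(G_k+G_k^\top).\tag{16}$$

(a) Evaluating (3) on vectors with equal blocks gives
$$p_k(G_k+G_k^\top)<s_k\theta_kX_k+\sum_{j\in\mathcal N_k}\theta_jX_j .$$
Combining this with (16) and summing over $k$ yields $\sum_k\operatorname{Ric}_k(X_k)<0$. By convexity, $\overline{\operatorname{Ric}}(P)<0$ for $P=\frac1N\sum_kX_k$.

With $Y=P^{-1}$ and $A_Y=A-Y\bar R$, this reads $A_YY+YA_Y^\top+BB^\top+Y\bar RY<0$. So $A_Y$ is Hurwitz. By (15),
$$A_Y\Sigma+\Sigma A_Y^\top+BB^\top+Y\bar RY=(Y-\Sigma)\bar R(Y-\Sigma)\ge0 .$$
Subtracting gives $Y>\Sigma$. Thus $P<\Sigma^{-1}$ and $X_k<N\Sigma^{-1}$, and (16) implies $G_k+G_k^\top\ge-2b_0I$.

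Let $v$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue. Since $v^\top Pv<1/\|\Sigma\|$, some node $k$ has $v^\top X_kv<1/\|\Sigma\|$. By (4),
$$\beta=v^\top F_kv-v^\top G_kv<\sqrt\rho/\|\Sigma\|+b_0 .$$

(b) By detectability, some $W>0$ satisfies $WA+A^\top W<0$ on $\ker\bar R$. By Finsler's lemma, a small multiple $W_0$ of $W$ satisfies $\overline{\operatorname{Ric}}(W_0)\le-\delta I$ for some $\delta>0$. For $\epsilon\in(0,1]$, let
$$W_\epsilon=(1-\epsilon)\Sigma^{-1}+\epsilon W_0 .$$
Convexity gives $\overline{\operatorname{Ric}}(W_\epsilon)\le-\epsilon\delta I$.

Under Assumption 1, the range of the graph Laplacian consists of the vectors with sum zero. Hence there are symmetric matrices $H_k$ with
$$p_k(H_k-\bar H_k)=R_k-\bar R,\qquad\bar H_k=\frac1{p_k}\sum_{j\in\mathcal N_k}H_j .$$
Put $h=\rho^{1/4}$, so that $\theta_k=h$, and choose
$$X_k=W_\epsilon+\frac{H_k}h,\qquad G_k=hW_\epsilon+\frac{H_k+\bar H_k}2-\frac{\epsilon\delta}{4p_k}I .$$
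The following expansions for $h\to\infty$ are uniform in $\epsilon$, since $W_\epsilon$ stays in a compact set of positive definite matrices. First,
$$\operatorname{Ric}_k(X_k)+2p_k(hX_k-G_k)=\overline{\operatorname{Ric}}(W_\epsilon)+\frac{\epsilon\delta}2I+O(h^{-1})\le-\frac{\epsilon\delta}2I+O(h^{-1}).$$
Second,
$$\frac1{p_k}S_k=(hW_\epsilon)^{-1}-(hW_\epsilon)^{-1}\bar H_k(hW_\epsilon)^{-1}+O(h^{-3}),$$
and therefore
$$\frac1{p_k}G_kS_kG_k=hX_k-\frac{\epsilon\delta}{2p_k}I+O(h^{-1}).$$
Take $\epsilon=b/h$ with a sufficiently large constant $b$. Then (16) and (5), and hence (2) and (3), hold for all large $h$.

For this choice, $X_k=\Sigma^{-1}+O(h^{-1})$, $G_k>0$ and $\|G_k\|=O(h)$. With $\beta=h^2/\|\Sigma\|-b_1h$ and a sufficiently large constant $b_1$, the symmetric matrix $F_k=G_k+\beta I$ satisfies $0<F_k<h^2X_k$ for all large $h$. Since $h^2=\sqrt\rho$, this implies (4). ∎

**Remark 4.** The best level $\gamma=1/\beta$ certified by the reweighted LMIs is thus asymptotic to $\|\Sigma\|/\sqrt\rho$, with a constant that does not depend on the edges of the graph. Theorem 4 concerns this certified level. The actual disagreement gain of a filter may be smaller.

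## V. Examples

*Rings.* The example in [1] uses a directed ring, see also [3]. There $r_0=0$, so for a jointly detectable plant condition (ii) holds for all $\alpha_k>0$. Only the gain condition (i) remains, and such an example cannot reveal the loss.

Now consider a scalar integrator on an undirected ring, where at least one node measures the state and the other nodes have $C_k=0$. For $s_k=1$ we have $\mu_k(0)=9/16$. A maximal run of $l$ nodes without a measurement induces a path with spectral radius $2\cos(\pi/(l+1))$. By Theorem 1 and Lemma 4(a), the plant is designable exactly when every run has $l\le5$. With seven nodes and one sensor, the LMIs of [2] can thus be made feasible on the directed ring, but they are infeasible for all parameters once the reverse links are added. With $s_k=2$, they are feasible on the undirected ring whenever $0<\alpha_k<2\sqrt\rho$.

*Complete graphs.* This example shows why matrices are needed in (7). Let $A=0\in\mathbb R^{2\times2}$ and
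$$C_k=\big[\cos(k\pi/N)\quad\sin(k\pi/N)\big],$$
and let the graph be complete. Any two sensors together observe the plant. Every eigenvector is missed by at most one node, so the scalar test in Lemma 4(a) finds no obstruction.

For $s_k=1$, put $c=4(N-1)^2/N^2$ and $S=\sum_jU_j$. The inequality in (7) becomes $(1+c)U_k\le S$. In an obstruction, at least two $U_k$ are nonzero. Their images are distinct lines, so $S>0$. Each $U_k$ has rank at most one, and hence
$$2=\sum_k\operatorname{tr}(S^{-1}U_k)\le\frac N{1+c}.$$
Conversely, let $v_k$ be a real unit vector in $\ker C_k$. Then $\sum_kv_kv_k^\top=\frac N2I$, so $U_k=v_kv_k^\top$ is an obstruction whenever $N\ge2(1+c)$. This inequality holds exactly for $N\ge9$.

With the weights of [2], this plant is therefore designable for two to eight sensors and for no larger number. With $s_k=N-1$, it is designable for every $N\ge2$.

## VI. Conclusion

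On connected balanced graphs, feasibility of the cooperative $\mathcal H_\infty$ design LMIs reduces to a local gain condition and one network condition per eigenvalue. The test shows that the customary weights cover all jointly detectable plants only on directed cycles. Weighting each node's own block by its degree makes joint detectability sufficient without changing the structure of the design problem. Under Assumption 2, this choice is also asymptotically optimal among all choices of the weights.
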